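# A Short Proof of the Trichotomy of Universal Interactive Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can a learner's error decay if it sees unlabeled data and may ask an expert $n$ yes/no questions? Hanneke, Karbasi, Moran and Velegkas showed that, in the universal learning framework, the optimal rate is arbitrarily fast, exponential, or arbitrarily slow, depending on which infinite trees the concept class admits. We give a short, self-contained proof of this theorem at full strength. The proof treats a learner with $n$ queries as a list of $2^n$ classifiers built from unlabeled data. Both upper bounds come from one lemma, proved by considering a least ordinal. Both lower bounds come from one counting lemma. The argument needs no infinite games, estimates of stopping times, aggregation of partial concept classes, one-inclusion graphs, or modifications of trees.

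## 1 Introduction

In interactive learning, unlabeled examples are free and the learner pays for each question it puts to an expert. Its learning curve records the expected error as a function of the number of questions. A *uniform* rate bounds this curve with the same constants for all distributions. For arbitrary binary queries, such rates are governed by covering numbers [KMT93]. A *universal* rate, in the sense of [BHM+21], lets the constants depend on the distribution.

Hanneke, Karbasi, Moran and Velegkas [HKMV22] determined the optimal universal interactive rate of every concept class. Their upper bounds start from the measurable winning strategies for Gale-Stewart games constructed in [BHM+21]. For the exponential rate, they estimate how long a game must be played, play it on many batches, combine the resulting partial concept classes by a majority vote, bound the VC dimension of the combination, and apply the one-inclusion graph predictor [HLW94]. Each of their two lower bounds uses a coding lemma, a reconstruction of an infinite tree, a random branch, and Fatou's lemma.

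Later work treats label queries [HKMV24], finer passive rates [BHM+23], and agnostic rates [HM26]. The last two also build on infinite games. We know of no other proof of the interactive trichotomy.

Our proof starts from the observation that the learner never has to *recognize* that one of its constructions has succeeded. It can put the results of many attempts on a list and let the expert choose among them. A construction that succeeds with any positive probability is therefore enough, and such a construction is much easier to obtain.

### 1.1 Main Results

Let $\mathcal X$ be a Polish space and let $\mathbb H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty measurable concept class. For a distribution $\mathrm P$ on $\mathcal X\times\{0,1\}$, write $\mathrm{er}(h)=\mathrm P\{(x,y):h(x)\ne y\}$. Call $\mathrm P$ *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$. A learner reads finitely many points of an i.i.d. stream from the marginal $\mathrm P_{\mathcal X}$, asks at most $n$ binary queries, and returns a classifier $\hat h_n$. This is the model of [HKMV22], and Appendix A.1 gives the details.

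**Definition 1** ([BHM+21, HKMV22]). Let $R$ be a rate function, that is, $0<R(n)\le 1$ and $R(n)\to0$.

- $\mathbb H$ is *learnable at rate $R$* if some learner has the following property: for each realizable $\mathrm P$ there are $C,c>0$ with $\mathbb E[\mathrm{er}(\hat h_n)]\le CR(cn)$ for all $n$.
- $\mathbb H$ is *not learnable faster than $R$* if for each learner there are a realizable $\mathrm P$ and $C,c>0$ with $\mathbb E[\mathrm{er}(\hat h_n)]\ge CR(cn)$ for infinitely many $n$.

The rate $R$ is *optimal* if both statements hold. The class admits *arbitrarily fast rates* if the first holds for every $R$. It *requires arbitrarily slow rates* if the second holds for every $R$.

Positivity of $R$ is implicit in [HKMV22], whose proof uses $\ln(1/R(n))$. We define the two relevant kinds of trees together.

**Definition 2** ([BHM+21]). Fix positive integer widths $w_1,w_2,\ldots$ A *node* of depth $k\ge0$ is a string $u=(y_1,\ldots,y_k)$ with $y_j\in\{0,1\}^{w_j}$. A *tree* of depth $d\le\infty$ assigns a tuple $x_u\in\mathcal X^{w_{k+1}}$ to each node $u$ of depth $k<d$. The path to a node $u$ of depth $k\le d$ carries the labeled examples
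$$s(u)=\big((x_\emptyset,y_1),(x_{y_1},y_2),\ldots,(x_{y_1\cdots y_{k-1}},y_k)\big).$$
It is a tree *for $\mathbb H$* if every $s(u)$ agrees with some $h\in\mathbb H$. The widths $w_k=1$ give *Littlestone trees*, and the widths $w_k=k$ give *VCL trees*.

**Theorem 1** ([HKMV22]). *Every concept class $\mathbb H$ satisfies the following.*

1. *With no infinite Littlestone tree, $\mathbb H$ admits arbitrarily fast rates.*
2. *With an infinite Littlestone tree and no infinite VCL tree, $\mathbb H$ has optimal rate $e^{-n}$.*
3. *With an infinite VCL tree, $\mathbb H$ requires arbitrarily slow rates.*

The hypotheses cover every class and the conclusions exclude one another, so the trichotomy follows.

We also prove the refinements stated in [HKMV22]. In case 1, label queries suffice, and a learner that knows $\mathrm P_{\mathcal X}$ has error zero for all large $n$. Both lower bounds hold for randomized learners that know $\mathrm P_{\mathcal X}$. Our own learners are deterministic and universally measurable.

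### 1.2 Examples

Two examples show the objects that the upper bounds will use.

**Example 1** (Singletons on $[0,1]$). A realizable target is, almost everywhere, either zero or the indicator of an atom $a$. Consider the two procedures "return zero" and "draw $X$ and return $\mathbb 1_{\{X\}}$". Neither uses labels, and one of them returns a perfect classifier with positive probability. This probability may be tiny, but repeating a procedure costs no queries.

**Example 2** (Thresholds on $\mathbb R$). For the class $\{\mathbb 1_{x\ge t}\}$, let $g(x,x')=(1,0)$ if $x\le x'$ and $g(x,x')=(0,1)$ otherwise. Almost surely, $g$ does not output the true labels of a random pair. Forbidding its outputs leaves only $m+1$ labelings of $m$ distinct points.

### 1.3 Techniques

Besides elementary probability, we use Sauer's lemma and two textbook facts about analytic sets, all stated in Appendix A.2. No result on universal learning is assumed. Several ideas do come from earlier work.

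**Ordinals and Forbidden Patterns.** Forbidden patterns, ordinal values of positions, and the use of the Kunen-Martin theorem to make these ordinals countable are due to [BHM+21]. Our Lemma 1 is a condensed form of that last step. The new step is Lemma 2, which replaces winning strategies and their convergence analysis by the choice of one least ordinal.

**Lists.** Searching a cover with binary queries, and counting possible outputs to get a lower bound, go back to [KMT93]. Trying all labelings of an unlabeled sample and then validating is the reduction of [HKLM22], and a related relabeling appears in [HM26]. Our label-query algorithm streamlines the one in [HKMV22], which also keeps frequently occurring classifiers and eliminates them by queries.

**Halving.** We use the halving algorithm [Lit88] on a sequence of points known in advance, the setting of [BKM97, KK05]. It becomes a classifier when the test point is inserted into the sequence, as in the lookahead conversion of [HW95].

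**Hard Branches.** As in [HKMV22], the hard marginal is spread over the tree and the target is a limit of concepts along a branch. Here the branch is chosen greedily and the tree is left unchanged.

## 2 Overview of the Proofs of the Main Result

Call $g:\mathcal X^w\to\{0,1\}^w$ *valid* for $\mathrm P$ if
$$g(X_1,\ldots,X_w)\ne(Y_1,\ldots,Y_w)\quad\text{almost surely}$$
for independent examples $(X_i,Y_i)\sim\mathrm P$. A *rule of width $w$* reads a fixed number of unlabeled points and returns a function $g:\mathcal X^w\to\{0,1\}^w$.

Suppose that $\mathbb H$ has no infinite tree of a given kind. Lemma 2 provides rules $G_1,G_2,\ldots$, independent of $\mathrm P$, such that for each realizable $\mathrm P$ some rule returns a valid function with positive probability.

**Arbitrarily Fast Rates.** For Littlestone trees all rules have width one, so a valid $g$ gives the perfect classifier $1-g$. A positive fraction of the runs of some rule thus label a fresh sample correctly. Only a few labelings can occur so often, however many runs we make, and label queries tell them apart (Appendix B).

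---

**PopularLabelings**: The input is an unlabeled stream, a budget $n$, and a rate $R$.

1. Put $q=\lfloor\sqrt n\rfloor$ and $M=\lceil1/R(n)\rceil$.
2. Run each of $G_1,\ldots,G_q$ on fresh data $M$ times. For each output $g$, record the classifier $1-g$.
3. Draw a fresh sample $Z$ of $qM^2$ points. Call a labeling of $Z$ *popular* if at least $M/q$ runs of a single rule give classifiers that produce it.
4. While at least two popular labelings remain, query the label of a point where two of them differ. Discard the labelings that contradict the answer.
5. Return a recorded classifier that produces the remaining labeling. If no labeling was popular, return zero.

---

Figure 1: The algorithm for arbitrarily fast rates.

**Exponential Rates.** A valid $g$ of width $w$ leaves at most $m^w$ labelings of a sample $X$ of $m$ points. Halving turns them into a list $\mathcal L(g,X)$ of at most $m^{w+1}$ classifiers, the best of which has expected error at most $(w\log_2m)/m$. Since $n$ queries can select from $2^n$ classifiers, $m$ can be exponential in $n$ (Appendix C).

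---

**ListAndSelect**: The input is an unlabeled stream and a budget $n$.

1. For each $j\le n$, let $w$ be the width of $G_j$ and put $m=\lfloor2^{(n-j)/(w+2)}\rfloor$. If $m\ge2$, repeat the following $m$ times on fresh data: run $G_j$ to obtain $g$, draw $X\sim\mathrm P_{\mathcal X}^m$, and append $\mathcal L(g,X)$ to the list.
2. Pad the list to length $2^n$ with zero classifiers.
3. Draw $8^n$ fresh points. Ask for the $n$ bits of the index of the first listed classifier with the fewest mistakes on them. Return that classifier.

---

Figure 2: The algorithm for exponential rates.

**Lower Bounds.** Given its unlabeled data and random coins, a learner has at most $2^n$ possible outputs. Below the $i$-th node of an infinite tree we place a finite problem of total mass $2^{-i}$ that is too hard for a list of a suitable length. Some descendant of that node then defeats the learner. Moving to this descendant and repeating produces a single target that defeats it infinitely often (Appendices B.1 and C.3).

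## 3 Conclusion and Future Directions

The trichotomy reduces to the question of how well a short list, built without labels, can approximate a fixed target. It would be interesting to see whether Lemma 2 also shortens the proofs for passive and agnostic learning. Further ideas would be needed there, because the logarithm lost by halving is harmless for the rate $e^{-n}$ but not for the rate $1/n$.

## A Details for Section 1

### A.1 The Learning Setting

Measurability of $\mathbb H$ means that $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h:\Theta\times\mathcal X\to\{0,1\}$.

For a realizable $\mathrm P$, the expert holds a parameter $\theta^*$, from a possibly larger set $\Theta^*$, which specifies a measurable target $f$ with $\mathrm{er}(f)=0$. Thus the stream, labeled by $f$, is i.i.d. from $\mathrm P$. A query asks whether $\theta^*$ belongs to a subset of $\Theta^*$ chosen by the learner. In particular, the learner may ask any yes/no question about the labels of finitely many points. Our algorithms use only such questions, and our lower bounds use only that each answer is one bit.

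The prediction $\hat h_n(x)$ must be a universally measurable function of $x$, the stream, the answers, and any random coins. Probabilities are taken with respect to completed measures.

### A.2 Preliminaries

**Fact 1** ([Kec95, 14.4 and 21.10]). In Polish spaces, the analytic sets include the Borel sets and are closed under countable unions, countable intersections, projections, and Borel preimages. They are universally measurable.

**Fact 2** (Kunen-Martin; [Kec95, 31.1]). Let $\prec$ be an analytic relation on a Polish space with no infinite chain $T_1\succ T_2\succ\cdots$. Then there is a map $r$ from the space to the countable ordinals such that $T'\prec T$ implies $r(T')<r(T)$.

**Fact 3** ([Sau72]). Let $m\ge2$ and $w\ge1$. If $V\subseteq\{0,1\}^m$ misses some pattern on every set of $w$ coordinates, then $|V|\le\sum_{i<w}\binom mi\le m^w$.

### A.3 Forbidden Patterns from Unlabeled Data

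Fix widths $w_1,w_2,\ldots$ and assume that there is no infinite tree for $\mathbb H$ with these widths.

A *position* of length $k\ge0$ is a sequence $s=((x_1,y_1),\ldots,(x_k,y_k))$ with $x_j\in\mathcal X^{w_j}$ and $y_j\in\{0,1\}^{w_j}$. Write $(s,x,y)$ for its extension by $x\in\mathcal X^{w_{k+1}}$ and $y\in\{0,1\}^{w_{k+1}}$. Let $A_0$ be the set of positions that agree with some concept in $\mathbb H$. For each countable ordinal $\alpha>0$, put
$$A_\alpha=\{s\in A_0:\ \forall\beta<\alpha\ \ \exists x\ \ \forall y\ \ (s,x,y)\in A_\beta\}.$$

The set $A_0$ is the projection of a Borel set along $\Theta$. By Fact 1 and induction, every $A_\alpha$ is analytic, because both universal quantifiers range over countable sets.

**Lemma 1.** *For some countable ordinal $\gamma$, the empty position is not in $A_\gamma$.*

*Proof.* The trees of finite depth form a Polish space, namely a countable disjoint union of finite powers of $\mathcal X$. Write $T'\prec T$ if $T'$ is a tree for $\mathbb H$ that extends $T$ by one level. This relation is analytic because $A_0$ is. It has no infinite descending chain, since the union of such a chain would be an infinite tree for $\mathbb H$. Take $r$ from Fact 2.

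We show by induction on $\alpha$ that $r(T)\ge\alpha$ whenever $s(u)\in A_\alpha$ for all leaves $u$ of $T$. Given $\beta<\alpha$, assign to each leaf $u$ a tuple $x$ such that $(s(u),x,y)\in A_\beta$ for all $y$. This gives a tree $T'\prec T$ with all leaf positions in $A_\beta$. Hence $r(T)>r(T')\ge\beta$ for every $\beta<\alpha$, as required.

Now let $T_0$ be the tree of depth zero, whose only leaf has the empty position, and take $\gamma=r(T_0)+1$. $\square$

For each $\beta<\gamma$ and each node $u=(y_1,\ldots,y_k)$, define a rule of width $w_{k+1}$ as follows. It draws unlabeled tuples $x_1,\ldots,x_k$ of sizes $w_1,\ldots,w_k$, labels them by $u$ to form a position $s$, and returns
$$g(x)=\text{the lexicographically first }y\text{ such that }(s,x,y)\notin A_\beta.$$
If there is no such $y$, set $g(x)=(0,\ldots,0)$. Enumerate these countably many rules as $G_1,G_2,\ldots$

**Lemma 2.** *For every realizable $\mathrm P$, some rule $G_j$ returns a valid function with probability $p>0$.*

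*Proof.* Let $S_k$ be a position of length $k$ filled with independent examples from $\mathrm P$. For every $h\in\mathbb H$ we have $\Pr(S_k\notin A_0)\le(w_1+\cdots+w_k)\,\mathrm{er}(h)$. So $S_k\in A_0$ almost surely.

Let $\alpha$ be the least ordinal such that $\Pr(S_k\notin A_\alpha)>0$ for some $k$, and fix such a $k$. Lemma 1, applied to $S_0$, shows that $\alpha$ exists and that $\alpha\le\gamma$. Whenever $S_k\in A_0\setminus A_\alpha$, there is some $\beta<\alpha$ with
$$\forall x\ \ \exists y\quad(S_k,x,y)\notin A_\beta.\tag{1}$$
There are countably many ordinals $\beta<\alpha$ and finitely many label strings $u$ of depth $k$. So for some fixed pair $(\beta,u)$, the event $E$ that (1) holds and $S_k$ has labels $u$ has positive probability.

Run the rule $(\beta,u)$ on the unlabeled points of $S_k$ to obtain $g$. Let $(X,Y)$ consist of $w_{k+1}$ fresh examples. On $E$ we have
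$$(S_k,X,g(X))\notin A_\beta.$$
But $(S_k,X,Y)$ is distributed as $S_{k+1}$ and $\beta<\alpha$. By the minimality of $\alpha$,
$$(S_k,X,Y)\in A_\beta\quad\text{almost surely}.$$
Hence $g(X)\ne Y$ almost surely on $E$. By Fubini's theorem, $g$ is valid for almost every outcome of $S_k$ in $E$. $\square$

**Measurability.** By Fact 1, $g(x)$ is universally measurable jointly in $x$ and the points read by the rule. In Figures 1 and 2, resolve all choices by least index. For fixed $n$, each query and each prediction is then determined by the answers and by finitely many values of such functions $g$, at tuples made of sample points and the test point. Both algorithms are therefore universally measurable.

## B Arbitrarily Fast Rates

**Theorem 2.** *Suppose $\mathbb H$ has no infinite Littlestone tree, and let $R$ be a rate function. The algorithm of Figure 1 makes at most $n$ label queries and learns $\mathbb H$ at rate $R$.*

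*Proof.* Each rule makes at most $q$ labelings popular, so there are at most $q^2\le n$ popular labelings. Each query discards at least one and keeps at least one. The budget is therefore respected.

Fix a realizable $\mathrm P$ and take $j,p$ from Lemma 2, with widths $w_k=1$. Suppose $n$ is large enough that $q\ge\max\{j,2/p\}$. The number of runs of $G_j$ that give a perfect classifier is $\mathrm{Binomial}(M,p)$. By Chebyshev's inequality it is at least $pM/2\ge M/q$, except with probability at most $4/(pM)$. Outside this exception, the true labeling of $Z$ is almost surely popular. It is never discarded, so the output is a recorded classifier that is correct on all of $Z$.

Condition on the $qM$ recorded classifiers. One with error $\varepsilon$ is correct on $Z$ with probability $(1-\varepsilon)^{qM^2}$, and $\varepsilon(1-\varepsilon)^{qM^2}\le1/(qM^2)$. Summing over the recorded classifiers gives
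$$\mathbb E[\mathrm{er}(\hat h_n)]\le\frac4{pM}+\frac{qM}{qM^2}\le\Big(\frac4p+1\Big)R(n).$$
Enlarging the constant covers the finitely many smaller values of $n$. $\square$

**Remark 1** (Known marginal). Identify classifiers that agree $\mathrm P_{\mathcal X}$-almost everywhere. A learner that knows $\mathrm P_{\mathcal X}$ can take one representative of each equivalence class that one of $G_1,\ldots,G_q$ produces, as $1-g$, with probability at least $1/q$. There are at most $n$ such candidates, and one is perfect once $q\ge\max\{j,1/p\}$. Almost surely, any two candidates disagree somewhere on the stream and the perfect one never errs on it. Elimination by label queries then returns a classifier of error zero.

### B.1 An infinite Littlestone tree rules out faster than exponential rates

The next lemma gives both lower bounds. Fix an infinite tree for $\mathbb H$, of either kind, and enumerate its nodes as $u_1,u_2,\ldots$ Points are allowed to repeat in the tree.

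**Lemma 3.** *For each $i$, let $n_i\ge i$ be an integer, let $\varepsilon_i>0$, let $\mu_i$ be a finitely supported probability measure on $\mathcal X$, and let $D_i$ be a finite nonempty set of proper descendants of $u_i$. Write*
$$\ell_i(h,v)=\mu_i\{x:\ x\text{ appears in }s(v)\text{ with label }1-h(x)\}.$$
*Suppose that, for every $i$ and every classifier $h$,*
$$|\{v\in D_i:\ell_i(h,v)<\varepsilon_i\}|\le2^{-n_i-1}|D_i|.\tag{2}$$
*Then for every learner there is a realizable $\mathrm P$ with marginal $\mu=\sum_{i\ge1}2^{-i}\mu_i$ such that*
$$\mathbb E[\mathrm{er}(\hat h_{n_i})]\ge2^{-i-1}\varepsilon_i\quad\text{for infinitely many }i.$$

*Proof.* Let $\omega$ consist of the unlabeled stream, drawn from $\mu$, and the learner's coins. Its law does not depend on the target. Given $\omega$, the output $\hat h_{n_i}$ is determined by the answers. It therefore lies in a list of at most $2^{n_i}$ classifiers that does not depend on the target either.

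Say that $v\in D_i$ *defeats* $\omega$ if $\ell_i(h,v)\ge\varepsilon_i$ for every $h$ on this list. By (2), each $\omega$ is defeated by at least half of $D_i$. Averaging over $\omega$, some fixed $v_i\in D_i$ defeats $\omega$ with probability at least $1/2$.

Start at the root and, whenever the current node is $u_i$, move to $v_i$. This traces an infinite branch. Let $I$ be the infinite set of indices of the nodes visited.

Choose $h_k\in\mathbb H$ agreeing with the first $k$ levels of the branch. The set $W$ of atoms of $\mu$ is countable and has full measure. By a diagonal argument, a subsequence of $(h_k)$ converges pointwise on $W$ to some $f$. Let $\mathrm P$ be the law of $(X,f(X))$ for $X\sim\mu$. By dominated convergence, $\mathrm P$ is realizable.

For $i\in I$, the node $v_i$ lies on the branch, so $f$ agrees on $W$ with the labels in $s(v_i)$. Hence $\mathrm{er}(h)\ge2^{-i}\ell_i(h,v_i)$ for every $h$. In particular, $\mathrm{er}(\hat h_{n_i})\ge2^{-i}\varepsilon_i$ with probability at least $1/2$. $\square$

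The marginal $\mu$ is fixed before the learner, so the lemma also applies to learners that know it.

**Theorem 3.** *If $\mathbb H$ has an infinite Littlestone tree, then for every learner there is a realizable $\mathrm P$ with $\mathbb E[\mathrm{er}(\hat h_n)]\ge4^{-n-1}$ for infinitely many $n$.*

*Proof.* Take $n_i=i$ and $\varepsilon_i=2^{-i-1}$. Let $D_i$ consist of the $2^{i+1}$ nodes that are $i+1$ levels below $u_i$. Let $\mu_i$ be uniform on the set of points assigned to $u_i$ and to its descendants at most $i$ levels below it.

There are fewer than $2^{i+1}$ such points, so each has mass greater than $\varepsilon_i$. Thus $\ell_i(h,v)<\varepsilon_i$ forces $h$ to agree with the whole path from $u_i$ to $v$. Two different paths give opposite labels to the point where they separate, so this holds for at most one $v\in D_i$. This proves (2), and Lemma 3 gives the bound $2^{-i-1}\varepsilon_i=4^{-n_i-1}$. $\square$

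## C Exponential Rates

### C.1 From a forbidden pattern to a short list

Fix a function $g:\mathcal X^w\to\{0,1\}^w$ returned by a rule, and let $m\ge2$. For $x\in\mathcal X^m$, define
$$V(x)=\{v\in\{0,1\}^m:\ (v_{i_1},\ldots,v_{i_w})\ne g(x_{i_1},\ldots,x_{i_w})\text{ for all }i_1<\cdots<i_w\}.$$
Fact 3 gives $|V(x)|\le m^w$, whether or not $g$ is valid.

For $t\le m$ and $v\in\{0,1\}^m$, consider the members of $V(x)$ that agree with $v$ in their first $t-1$ bits. Let $\mathrm{maj}_t(x,v)$ be their more frequent $t$-th bit, taken to be $0$ if there is a tie or there are no such members. Define
$$h_{t,x,v}(z)=\mathrm{maj}_t\big((x_1,\ldots,x_{t-1},z,x_{t+1},\ldots,x_m),v\big)$$
and
$$\mathcal L(g,x)=\{h_{t,x,v}:\ 1\le t\le m,\ v\in V(x)\}.$$
We regard $\mathcal L(g,x)$ as a list indexed by the pairs $(t,v)$. It has at most $m^{w+1}$ entries.

**Lemma 4.** *If $g$ is valid and $X\sim\mathrm P_{\mathcal X}^m$, then*
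$$\mathbb E\Big[\min_{h\in\mathcal L(g,X)}\mathrm{er}(h)\Big]\le\frac{w\log_2m}m.$$

*Proof.* Let $Y$ be the true labeling of $X$. By validity, $Y\in V(X)$ almost surely, so every $h_{t,X,Y}$ is on the list.

Reveal the bits of $Y$ in order. Whenever $\mathrm{maj}_t(X,Y)\ne Y_t$, the number of members of $V(X)$ that agree with the revealed bits drops by at least half. Since $Y$ itself always remains, this happens at most $\log_2|V(X)|\le w\log_2m$ times.

The classifier $h_{t,X,Y}$ does not depend on $(X_t,Y_t)$, and its value at $X_t$ is $\mathrm{maj}_t(X,Y)$. Therefore
$$\sum_{t=1}^m\mathbb E[\mathrm{er}(h_{t,X,Y})]=\sum_{t=1}^m\Pr\big(\mathrm{maj}_t(X,Y)\ne Y_t\big)\le w\log_2m.$$
The minimum over the list is at most the average over $t$. $\square$

### C.2 Learning at an exponential rate

**Theorem 4.** *If $\mathbb H$ has no infinite VCL tree, the algorithm of Figure 2 learns $\mathbb H$ at rate $e^{-n}$.*

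*Proof.* Rule $G_j$ contributes at most $m\cdot m^{w+1}\le2^{n-j}$ entries. The list therefore has fewer than $2^n$ entries before padding, and the algorithm is well defined.

Fix a realizable $\mathrm P$ and take $j,p$ from Lemma 2, with widths $w_k=k$. Let $w$ be the width of $G_j$, and suppose $n$ is large enough that $m=\lfloor2^{(n-j)/(w+2)}\rfloor\ge2$. By Lemma 4 and Markov's inequality, each of the $m$ independent repetitions for $G_j$ lists a classifier of error at most $(2w\log_2m)/m$ with probability at least $p/2$.

Now condition on the list. Let $\Delta$ be the largest absolute difference, over its entries, between the true error and the empirical error on the $8^n$ fresh points. Each empirical error has variance at most $1/(4\cdot8^n)$, so
$$\mathbb E[\Delta]\le\sqrt{\mathbb E[\Delta^2]}\le\sqrt{\frac{2^n}{4\cdot8^n}}=2^{-n-1}.$$
The error of the output exceeds the least error on the list by at most $2\Delta$. Altogether,
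$$\mathbb E[\mathrm{er}(\hat h_n)]\le\frac{2w\log_2m}m+\Big(1-\frac p2\Big)^m+2^{-n}.$$
The numbers $j,w,p$ do not depend on $n$, and $m$ grows exponentially with $n$. So the right side is at most $Ce^{-cn}$ for some $C,c>0$. Enlarging $C$ covers the finitely many smaller values of $n$. $\square$

### C.3 An infinite VCL tree forces arbitrarily slow rates

**Theorem 5.** *Suppose $\mathbb H$ has an infinite VCL tree, and let $R$ be a rate function. For every learner there is a realizable $\mathrm P$ with $\mathbb E[\mathrm{er}(\hat h_n)]\ge R(n)$ for infinitely many $n$.*

*Proof.* We apply Lemma 3 with $\varepsilon_i=1/4$. Choose $n_i\ge i$ with $R(n_i)\le2^{-i-3}$, and choose a descendant of $u_i$ that holds $d\ge8(n_i+1)$ points. These points are distinct, because $\mathbb H$ realizes all their labelings. Let $\mu_i$ be uniform on them, and let $D_i$ be the set of the $2^d$ children of this descendant.

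For a fixed classifier $h$ and a uniformly random $v\in D_i$, the number $d\cdot\ell_i(h,v)$ is $\mathrm{Binomial}(d,1/2)$. By Hoeffding's inequality,
$$\Pr\big(\ell_i(h,v)<1/4\big)\le e^{-d/8}\le2^{-n_i-1}.$$
This proves (2). Lemma 3 gives $\mathbb E[\mathrm{er}(\hat h_{n_i})]\ge2^{-i-3}\ge R(n_i)$ for infinitely many $i$, and $n_i\to\infty$. $\square$

*Proof of Theorem 1.* Case 1 is Theorem 2. Case 2 follows from Theorems 3 and 4. Case 3 is Theorem 5. $\square$
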